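# How Much Does Private Logistic Regression Lose Without Interaction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noninteractive local privacy, each user sends one randomized message, and a server must fit a model from these messages alone. For logistic regression, the best bound we know of on the number of users is quasipolynomial in the accuracy. Here, we determine that number up to subpolynomial factors. With features in the unit ball of $\mathbb R^d$, weights of norm at most $R$, and $\log(1/\alpha)\ll d\le 1/\alpha$, excess risk $\alpha$ at privacy level $\varepsilon$ takes $d\,\alpha^{-\kappa+o(1)}/\varepsilon^2$ users. The exponent is $\kappa=2$ for $R\le\pi$ and $\kappa=1+\pi/(4\arctan(\pi/R))$ for $R>\pi$. We also find the rate in all larger dimensions and for a class of analytic losses. The optimal protocol is built from an entrywise low rank approximation, uses one bit per user, and runs in polynomial time.

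## 1. Introduction

Local differential privacy lets a server learn from people who do not trust it with their data [14]. Convex models can be trained in this setting by stochastic gradient descent, which needs $O(d/(\alpha\varepsilon)^2)$ users [10]. However, every step waits for a new exchange of messages. It would be far more convenient to hear from all users at once.

Smith, Thakurta, and Upadhyay asked whether the interaction is needed [16]. For least squares, one round suffices [16]. For certain other convex losses, one round requires exponentially many users [7]. Logistic regression has remained between these cases. Zheng, Mou, and Wang gave a protocol whose cost grows like $\alpha^{-O(\log\log(1/\alpha))}$ [21], and we know of no earlier lower bound that separates it, at fixed $R$, from gradient descent.

We start with the answer in its simplest form.

**Theorem 1.1.** *Fix $R>0$, and consider minimizing $\mathbb E\log(1+e^{-y\langle w,x\rangle})$ over $\|w\|\le R$, for an arbitrary distribution of $x\in\mathbb R^d$ and $y=\pm1$ with $\|x\|\le1$. Let $0<\varepsilon\le1$ and $\log^2(1/\alpha)\le d\le1/\alpha$. As $\alpha\to0$, the number of users necessary and sufficient for a noninteractive $\varepsilon$-private protocol to reach excess risk $\alpha$ is*
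$$
\frac{d}{\varepsilon^2}\,\alpha^{-\kappa+o(1)},\qquad
\kappa=\begin{cases}2,&R\le\pi,\\[2pt] 1+\dfrac{\pi}{4\arctan(\pi/R)},&R>\pi.\end{cases}
$$

Thus polynomially many users always suffice. One round attains the exponent of gradient descent exactly when $R\le\pi$.

The number $\pi$ is the distance from the origin to the poles of the sigmoid. Informally, our general result reads:

> *The cost of giving up interaction is set by the complex singularities of the loss.*

Theorem 4.2 makes this precise and also covers $d>1/\alpha$. Theorem 4.8 shows that a nonanalytic loss has superpolynomial cost. Theorem 4.9 shows that the penalty disappears when $d\ll\log(1/\alpha)$.

Our main tool comes from Udell and Townsend [18]. They show that a matrix generated by an analytic function is entrywise close to a low rank matrix. A series expansion gives very long factors of bounded norm, and the Johnson–Lindenstrauss Lemma shortens them. We apply this idea to the matrix whose rows are data points, whose columns are models, and whose entries are derivatives of the loss. A user can compute her row factor without knowing which model the server will consider, so no interaction is needed. The norms of the factors determine the privacy noise. Our lower bound shows that no protocol has a better exponent.

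Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\mathbb D$ is the open complex unit disc. We write $\|x\|_H^2=x^THx$. Positive constants $c,C$ may change from line to line. They may depend on the loss and on fixed auxiliary parameters, but never on $d,\alpha,\delta,\varepsilon$.

## 2. Background material

### 2.1. Noninteractive local privacy

A randomized map $\mathcal R$ from $\mathbb B$ to a countable set is *$\varepsilon$-private* if $\Pr[\mathcal R(z)=o]\le e^\varepsilon\Pr[\mathcal R(z')=o]$ for all $z,z',o$. We always take $0<\varepsilon\le1$.

In a *noninteractive protocol*, $n$ users hold independent samples from an unknown distribution $\mathcal D$ on $\mathbb B$. Each sends the output of an $\varepsilon$-private map, which may depend on her index and on public randomness. The server then outputs $\hat w\in\mathbb B$.

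For a loss $f:[-1,1]\to\mathbb R$, put $L(w)=\mathbb E_{z\sim\mathcal D}f(\langle w,z\rangle)$ and $g=f'$. We call $f$ *admissible* if it is $C^2$, with
$$0<\mu\le f''\le\beta,\qquad g(0)=-1.$$
The last condition is a normalization. If $g(0)=0$, then $w=0$ is always optimal. Otherwise we can rescale $f$ and, if necessary, reflect $z$.

**Definition 2.1.** Let $n_f(d,\alpha,\varepsilon)$ be the least number of users for which some noninteractive protocol achieves $L(\hat w)-\min_{\mathbb B}L\le\alpha$ with probability at least $2/3$, for every $\mathcal D$.

For classification, $z=yx$. Lower bounds transfer to labeled data by taking $(x,y)=(yz,y)$ with an independent uniform sign $y$.

### 2.2. Approximation with small coefficients

For a real polynomial $p(t)=\sum_kc_kt^k$, let $\|p\|_1=\sum_k|c_k|$. For $\theta,\delta\in(0,1]$, define
$$
A_\theta(\delta)=\max\Big\{1,\ \inf\big\{\|p\|_1:\ |p(t)-g(\theta t)|\le\delta\text{ on }[-1,1]\big\}\Big\}.
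$$

**Lemma 2.2 (Duality).** *If $f$ is admissible and $1\le A\le A_\theta(\delta)$, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most one, with*
$$\int g(\theta t)\,d\nu=\delta,\qquad \Big|\int t^j\,d\nu\Big|\le\frac\delta A\quad(j\ge0).$$

*Proof.* For $A=1$, place mass $-\delta$ at zero. Otherwise, the set $\{p+e:\|p\|_1<A,\ \|e\|_\infty<\delta\}$ is open and convex in $C[-1,1]$, and it omits $g(\theta\,\cdot)$. Separation gives a measure $\nu$ of total variation one such that
$$\int g(\theta t)\,d\nu\ge\delta+A\sup_j\Big|\int t^jd\nu\Big|.$$
Scale $\nu$ down until the left side equals $\delta$. ∎

### 2.3. The Johnson–Lindenstrauss Lemma

**Lemma 2.3** ([13, 19]). *Fix $M$ vectors and $\eta,\zeta\in(0,1/2]$. Let $Q$ have $D\ge C\eta^{-2}\log(M/\zeta)$ rows and independent $N(0,1/D)$ entries. With probability at least $1-\zeta$, every pair $x,x'$ of the vectors satisfies*
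$$|\langle Qx,Qx'\rangle-\langle x,x'\rangle|\le\eta\|x\|\|x'\|.$$

We also use the spherical cap bound: if $\xi$ is uniform on $S^{k-1}$ and $\|v\|\le1$, then $\Pr[\langle\xi,v\rangle\ge t]\le e^{-kt^2/2}$ for $t>0$.

### 2.4. What one private message can carry

The next two lemmas are versions of results of Duchi, Jordan, and Wainwright [10]. Using public randomness to reduce a message to one bit goes back to [5].

**Lemma 2.4.** *Let $\|x\|\le M$, and let $\gamma$ be a public standard Gaussian vector. From one $\varepsilon$-private bit, the server can form $\hat x$ such that $\mathbb E\hat x=x$ and $|\langle\hat x,v\rangle|\le(3M/\varepsilon)|\langle\gamma,v\rangle|$ for every $v$.*

*Proof.* The user sends a sign $\zeta$ with conditional mean $\tanh(\varepsilon/2)\,(\|x\|/M)\operatorname{sign}\langle\gamma,x\rangle$. Its probabilities under any two inputs have ratio at most $e^\varepsilon$. Set $\hat x=\sqrt{\pi/2}\,M\zeta\gamma/\tanh(\varepsilon/2)$. For $x\ne0$, unbiasedness follows from $\mathbb E[\gamma\operatorname{sign}\langle\gamma,x\rangle]=\sqrt{2/\pi}\,x/\|x\|$. ∎

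**Lemma 2.5.** *For each $\varepsilon$-private $\mathcal R$, there is a random function $h:\mathbb B\to[-1,1]$, whose law depends only on $\mathcal R$, such that all distributions $\mathcal D,\mathcal D'$ satisfy*
$$\mathrm{KL}\big(\mathcal R(\mathcal D)\,\|\,\mathcal R(\mathcal D')\big)\le9\varepsilon^2\,\mathbb E_h\Big(\int h\,d(\mathcal D-\mathcal D')\Big)^2.$$

*Proof.* Draw $o\sim\mathcal R(0)$. Put $k(z)=\Pr[\mathcal R(z)=o]/\Pr[\mathcal R(0)=o]$ and $h=(k-1)/(e^\varepsilon-1)$. The KL divergence is at most the $\chi^2$ divergence, which equals
$$\mathbb E_o\frac{\big(\int k\,d(\mathcal D-\mathcal D')\big)^2}{\int k\,d\mathcal D'}.$$
Now use $k\ge e^{-\varepsilon}$ and $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$. ∎

## 3. Related work

### 3.1. Learning without interaction

The first separation between interactive and noninteractive local learning is in [14], and Daniely and Feldman found one for natural concept classes [8]. For linear models, Zheng, Mou, and Wang approximate the gradient by a polynomial and estimate its factors from separately privatized copies of the data [21]. Wang, Gaboardi, Smith, and Xu treat general Lipschitz losses, at superpolynomial cost in $1/\alpha$ [20].

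Our lower bound is closest to that of Dagan and Feldman [7]. They construct distributions with matching moments and hide them by a random symmetry; see also [9]. We keep this plan, but an exact exponent requires more. We make *all* moment differences small, at a level fixed by duality, and we place the signal in hidden directions of low variance.

### 3.2. Factorizations with bounded factors

Random projection as a route to entrywise approximation appears in [3, 18]. Budzinskiy observed that the constants in [18] depend on the latent dimension, and he proved dimension-free bounds for functions of an inner product [6]. Our factorization is of this type. We project after each tensor multiplication, as in polynomial kernel sketches [2].

Edmonds, Nikolov, and Ullman showed that approximate factorization norms govern noninteractive query release [12]. Edmonds, Nikolov, and Pitassi extended this to agnostic classification [11]. Approximations to the sigmoid with controlled coefficients are due to Shalev-Shwartz, Shamir, and Sridharan [15]. Combining [12] and [15] would already give a polynomial bound with a nonoptimal exponent, although we have not seen this recorded. Our contribution is the exact rate, with a lower bound for optimization itself.

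The approximation theory below uses Bernstein's classical method for functions analytic in a strip [1]. Similar exponents govern numerical analytic continuation [17].

## 4. Singularities determine the number of users

The function $\tanh$ maps the strip $|\operatorname{Im}x|<\pi/4$ conformally onto $\mathbb D$. For $t\in\mathbb D$ and $0<\omega\le1$, put
$$\omega(t)=\tfrac4\pi|\operatorname{Im}\operatorname{artanh}t|,\qquad \Omega_\omega=\{t\in\mathbb D:\omega(t)<\omega\}.$$
The set $\Omega_\omega$ is a convex lens with vertices $\pm1$, and $\Omega_1=\mathbb D$.

**Definition 4.1.** The *aperture* $\omega_f$ is the supremum of the $\omega\in(0,1]$ for which $g$ extends analytically to $\Omega_\omega$. It is zero if there is no such $\omega$.

Here are three examples.

- *Entire losses.* The squared and exponential losses have aperture one.
- *Logistic loss.* For $f(t)=\frac2R\log(1+e^{-Rt})$, the derivative $g(t)=\tanh(Rt/2)-1$ has poles at the odd multiples of $i\pi/R$. Hence $\omega_f=\min\{1,\frac4\pi\arctan\frac\pi R\}$.
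- *Piecewise losses.* A loss that fails to be analytic somewhere in $(-1,1)$ has aperture zero.

For $\kappa\ge2$, define
$$
N_\kappa(d,\alpha)=\begin{cases}d\,\alpha^{-\kappa},&d\le1/\alpha,\\ \alpha^{-\kappa-1}+d^{3-\kappa}\alpha^{2-2\kappa}+d\,\alpha^{-4+4/\kappa},&d>1/\alpha.\end{cases}
$$

**Theorem 4.2.** *Let $f$ be admissible and real analytic on $[-1,1]$, with $g$ meromorphic in $\mathbb D$. Put $\kappa=1+1/\omega_f$. For every $\eta>0$ there is a constant $C$ such that, for $\alpha\le1/C$ and $d\ge C\log(1/\alpha)$,*
$$\alpha^{\eta}\,\frac{N_\kappa(d,\alpha)}{\varepsilon^2}\ \le\ n_f(d,\alpha,\varepsilon)\ \le\ \alpha^{-\eta}\,\frac{N_\kappa(d,\alpha)}{\varepsilon^2}.$$
*The upper bound holds for every $d$ and does not require meromorphy. It is attained with one bit per user and $\operatorname{poly}(d,1/\alpha,1/\varepsilon)$ arithmetic operations.*

The proof has three steps. First, we find the growth of $A_\theta(\delta)$. Second, we turn polynomials with small coefficients into a protocol. Third, we turn the dual measures of Lemma 2.2 into hard distributions. The last two steps meet at the quantity
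$$
B(\delta,A)=\frac1{\alpha^2}\min\Big\{dA^2,\ \frac{d\delta^4}{\alpha^2}+\frac{\delta^2A^2}{\alpha^2}\Big\},\qquad \sqrt\alpha\le\delta\le1. \tag{1}
$$

### 4.1. Expanding beyond the radius of convergence

**Lemma 4.3.** *Let $f$ be admissible.*

1. *Suppose $f$ is real analytic on $[-1,1]$ and $0<\omega<\omega_f$. For every $\delta\in(0,1]$, there is a polynomial $p$ of degree $O(\log(2/\delta))$ with $|p-g|\le\delta$ on $[-1,1]$ and $\|p\|_1\le C\delta^{1-1/\omega}$.*
2. *If $\omega_f<\omega\le1$, there is $\theta<1$ such that $A_\theta(\delta)\ge\delta^{1-1/\omega}$ along a sequence $\delta\to0$.*
3. *If $\omega_f<\omega\le1$ and $g$ is meromorphic in $\mathbb D$, there is $\theta<1$ such that $A_\theta(\delta)\ge c\,\delta^{1-1/\omega}$ for all $\delta\in(0,1]$.*

*Proof.* (1) For some $\rho>1$, the function $g$ is analytic near the closure of $\rho\Omega_\omega$. So $G(x)=g(\rho\tanh x)$ is bounded and analytic on $|\operatorname{Im}x|\le h$, where $h=\pi\omega/4$.

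Choose $\chi\in C_c^\infty(\mathbb R)$ whose integer translates sum to one. Its inverse Fourier transform $k$ is entire, with $|k(x)|\le C/(1+|\operatorname{Re}x|^2)$ for $|\operatorname{Im}x|\le2$. For $j\in\mathbb Z$, define
$$G_j(x)=\int_{\mathbb R}G(u)\,k(x-u)\,e^{ij(x-u)}\,du.$$
Moving the contour to $\operatorname{Im}u=-h\operatorname{sign}j$ gives
$$|G_j(x)|\le Ce^{|j|(|\operatorname{Im}x|-h)},\qquad|\operatorname{Im}x|\le\pi/4.$$
Thus $\sum_jG_j$ converges uniformly on $\mathbb R$. Its sum is $G$, since the two have the same distributional Fourier transform.

The partial sum $S=\sum_{|j|\le N}G_j$ has error at most $Ce^{-hN}$ on $\mathbb R$, and size at most $Ce^{(\pi/4-h)N}$ on the strip $|\operatorname{Im}x|\le\pi/4$. Take the least $N$ for which the first bound is at most $\delta/2$. The second is then at most $C\delta^{1-1/\omega}$.

By Cauchy's estimate on $|t|<\rho$, the $l$th Taylor coefficient of $S(\operatorname{artanh}(t/\rho))$ has modulus at most $C\delta^{1-1/\omega}\rho^{-l}$. Truncate this series at degree $O(\log(2/\delta))$ and take real parts of the coefficients.

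(2) For bounded analytic $Q$ on $\mathbb D$, the three lines theorem gives
$$|Q(t)|\le\Big(\sup_{(-1,1)}|Q|\Big)^{1-\omega(t)}\Big(\sup_{\mathbb D}|Q|\Big)^{\omega(t)}. \tag{2}$$
The sets $\theta\Omega_\omega$ increase to $\Omega_\omega$ as $\theta\uparrow1$. So for some $\theta<1$, the function $g(\theta\,\cdot)$ has no analytic extension to $\Omega_\omega$.

Suppose $A_\theta(\delta)<\delta^{1-1/\omega}$ for all small $\delta$, and take corresponding polynomials $p_j$ for $\delta=2^{-j}$. By (2),
$$|p_{j+1}(t)-p_j(t)|\le C2^{-j(1-\omega(t)/\omega)}.$$
Then $p_j$ converges locally uniformly on $\Omega_\omega$ to an extension of $g(\theta\,\cdot)$, a contradiction.

(3) There is a pole $t_0$ with $0<\omega(t_0)<\omega$. Choose $\theta\in(|t_0|,1)$ so that $\omega(t_0/\theta)<\omega$ and no pole has modulus $\theta$. Let $D$ be the monic polynomial whose zeros are the poles of $g(\theta\,\cdot)$ in $\mathbb D$, with multiplicity.

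For any $\delta$-approximation $p$, put $Q(t)=D(t)(p(t)-g(\theta t))$. Then $|Q|\le C\delta$ on $(-1,1)$ and $|Q|\le C(1+\|p\|_1)$ on $\mathbb D$. Moreover, $Q(t_0/\theta)$ is nonzero and independent of $p$. Applying (2) at this point gives $1+\|p\|_1\ge c\,\delta^{1-1/\omega}$. ∎

### 4.2. From a low rank approximation to a protocol

The next lemma is the construction of [18], arranged so that the factors can be computed quickly.

**Lemma 4.4 (Bounded factorization).** *Let $0<\delta\le1\le A$. Suppose $p$ has degree $K$, with $\|p\|_1\le A$ and $|p-g|\le\delta$ on $[-1,1]$. There are random maps $u,v:\mathbb B\to\mathbb R^r$ such that, with probability at least $1-\delta/100$, all $z,w\in\mathbb B$ satisfy*
$$|\langle u(z),v(w)\rangle-g(\langle z,w\rangle)|\le C\delta,\qquad\|u(z)\|^2,\ \|v(w)\|^2\le2A.$$
*Both $r$ and the evaluation time are polynomial in $d,K,A,1/\delta$.*

*Proof.* Let $\bar x$ be $x$ with each coordinate rounded toward zero to a multiple of $\delta/\sqrt d$. Then $\bar x\in\mathbb B$ and $\|x-\bar x\|\le\delta$. There are at most $(3\sqrt d/\delta)^d$ rounded points.

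Put $\eta=\delta/(2A(K+1))$, and define vectors in $\mathbb R^D$ by
$$\phi_0(x)=e_1,\qquad\phi_k(x)=Q_k\big(\phi_{k-1}(x)\otimes\bar x\big).$$
Here the $Q_k$ are independent matrices from Lemma 2.3, with accuracy $\eta$ and failure probability $\delta/(100(K+1))$. When all succeed, induction gives
$$|\langle\phi_k(x),\phi_k(x')\rangle-\langle\bar x,\bar x'\rangle^k|\le2k\eta\le\delta/A.$$
Indeed, the hypothesis at $k-1$ bounds the squared norms by $2$. Tensoring does not increase the existing error, and $Q_k$ adds at most $2\eta$.

Writing $p=\sum c_kt^k$, take
$$u(z)=\big(\sqrt{|c_k|}\,\phi_k(z)\big)_{k\le K},\qquad v(w)=\big(\operatorname{sign}(c_k)\sqrt{|c_k|}\,\phi_k(w)\big)_{k\le K}.$$
Their squared norms are at most $2A$, and their inner product is within $\delta$ of $p(\langle\bar z,\bar w\rangle)$. That value is within $(1+2\beta)\delta$ of $g(\langle z,w\rangle)$. ∎

Two observations make the resulting protocol optimal. Curvature lets us stop at entrywise error $\sqrt\alpha$. Also, a small correction to $g$ matters only in directions where the data vary substantially.

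**Proposition 4.5 (Upper bound).** *Let $f$ be admissible and $\alpha\le1/4$. Suppose that for each $\delta\in[\sqrt\alpha,1]$, some polynomial $p$ approximates $g$ within $\delta$ and has $\|p\|_1\le A(\delta)$, where $A\ge1$ is nonincreasing. Then a noninteractive one-bit protocol reaches excess risk $C\alpha\log^2(1/\alpha)$, with probability at least $2/3$, using*
$$\frac{C\log^2(1/\alpha)}{\varepsilon^2}\sup_{\sqrt\alpha\le\delta\le1}B(\delta,A(\delta))$$
*users. Its running time is polynomial in this number and the degrees of the polynomials.*

*Proof.* **Factors.** Let $\delta_j=2^{-j}$ for $0\le j\le J$, where $\sqrt\alpha\le\delta_J<2\sqrt\alpha$. Using public randomness, apply Lemma 4.4 at each $\delta_j$. With probability at least $0.98$, this gives factorized functions $F_j(z,w)$ within $C\delta_j$ of $g(\langle z,w\rangle)$.

Set $F_{-1}=0$ and $q_j=F_j-F_{j-1}$. Concatenating factors gives
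$$q_j(z,w)=\langle u_j(z),v_j(w)\rangle,\qquad|q_j|\le C\delta_j,\qquad\|u_j\|^2,\|v_j\|^2\le4A(\delta_j).$$
Users clip $u_j$ to this norm bound, so privacy holds even if the construction fails.

Call level $j$ *full* if the first term attains the minimum in $B(\delta_j,A(\delta_j))$, and *reduced* otherwise. Put $\lambda_j=\alpha^2/\delta_j^2$. Let $d_j=d$ at full levels and $d_j=1/\lambda_j$ at reduced levels. Let $\lambda$ be the minimum of $\alpha$ and the $\lambda_j$ at reduced levels.

**Messages.** All users apply Lemma 2.4 simultaneously, with independent Gaussian vectors.

- One group of $\lceil Cd/(\lambda\varepsilon)^2\rceil$ users reports on $zz^T$.
- For each $0\le i<T=\lceil C\log(1/\alpha)\rceil$ and each $j\le J$, a separate group of $\lceil d_jA(\delta_j)^2/(\alpha\varepsilon)^2\rceil$ users reports on $u_j(z)z^T$.

By (1), the total number of users is as claimed. Everything that follows is done by the server.

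**Covariance.** Let $\Sigma=\mathbb Ezz^T$, and let $\hat\Sigma$ be the symmetrized average of the first group's estimates. Their quadratic forms at a fixed unit vector are sub-Gaussian with constant $C/\varepsilon$. A union bound over a $1/4$-net of the sphere therefore gives $\|\hat\Sigma-\Sigma\|\le\lambda$ with probability at least $0.98$. Condition on such a $\hat\Sigma$ and on successful factorizations.

At a full level, let $\Pi_j=I$. At a reduced level, let $\Pi_j$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $2\lambda_j$. In that case the quadratic form of $\Sigma$ is at least $\lambda_j$ on unit vectors in the range of $\Pi_j$, and at most $3\lambda_j$ on unit vectors in its kernel. Since $\operatorname{tr}\Sigma\le1$, we have $\operatorname{rank}\Pi_j\le d_j$. By Cauchy–Schwarz,
$$\|(I-\Pi_j)\,\mathbb E[q_j(z,w)z]\|\le C\delta_j\sqrt{\lambda_j}=C\alpha. \tag{3}$$
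Put $H=\hat\Sigma+2\alpha I$, so that $\Sigma+\alpha I\preceq H\preceq\Sigma+3\alpha I$.

**Gradients.** Let $\hat M_{ij}$ be the average estimate from group $(i,j)$. Starting at $w_0=0$, compute
$$\hat G_i=\sum_{j\le J}\Pi_j\hat M_{ij}^Tv_j(w_i),\qquad w_{i+1}=\operatorname*{argmin}_{w\in\mathbb B}\ \langle\hat G_i,w-w_i\rangle+\beta\|w-w_i\|_H^2.$$

The groups with index $i$ are independent of $w_i$. By Lemma 2.4, the $j$th summand has conditional mean $\Pi_j\mathbb E_z[q_j(z,w_i)z]$ and mean squared deviation at most $C\alpha^2$. Together with (3), this puts $\hat G_i$ within $C(J+1)\alpha$ of $\mathbb E_z[F_J(z,w_i)z]$ in root mean square.

The remaining bias satisfies, for every $x$,
$$\big|\langle\mathbb E_z[F_J(z,w_i)z]-\nabla L(w_i),x\rangle\big|\le C\delta_J\,\mathbb E|\langle z,x\rangle|\le C\sqrt\alpha\,\|x\|_H.$$
Since $H\succeq\alpha I$, the error $e_i=\hat G_i-\nabla L(w_i)$ obeys
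$$\mathbb E\|e_i\|_{H^{-1}}^2\le C\alpha(J+1)^2. \tag{4}$$

**Convergence.** Write $\Delta=w_{i+1}-w_i$. Smoothness and Young's inequality give
$$L(w_{i+1})\le L(w_i)+\langle\hat G_i,\Delta\rangle+\beta\|\Delta\|_H^2+\frac{\|e_i\|_{H^{-1}}^2}{2\beta}.$$
Let $w^*$ minimize $L$ on $\mathbb B$, and put $x=w^*-w_i$ and $s=\mu/(4\beta)$. The step $sx$ is feasible. Hence
$$
\begin{aligned}
\langle\hat G_i,\Delta\rangle+\beta\|\Delta\|_H^2
&\le s\Big(\langle\nabla L(w_i),x\rangle+\tfrac\mu2\|x\|_H^2+\tfrac1\mu\|e_i\|_{H^{-1}}^2\Big)\\
&\le s\Big(L(w^*)-L(w_i)+6\mu\alpha+\tfrac1\mu\|e_i\|_{H^{-1}}^2\Big).
\end{aligned}
$$
The last line uses $f''\ge\mu$ and $\|x\|_H^2\le\|x\|_\Sigma^2+12\alpha$.

By (4), each step multiplies the expected excess risk by at most $1-s$ and adds at most $C\alpha(J+1)^2$. After $T$ steps it is at most $C\alpha\log^2(1/\alpha)$, and Markov's inequality gives the required probability. Each step minimizes a convex quadratic over a ball, and additive accuracy $\alpha$ suffices, so the running time is polynomial. ∎

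### 4.3. No protocol does better

A user may apply any function to her data, however irregular. We show that, after a random rotation and averaging over irrelevant coordinates, every bounded function behaves like a bounded power series.

Fix $0<\rho<1$ and put $\sigma^2=(1-\rho^2)/4$. Let $d\ge8$, $1\le m\le d/2$, and $k=d-1-m$. For $t\in\mathbb R$ and $y\in\mathbb R^m$ with $t^2+\|y\|^2\le1$, and for $\xi\in S^{k-1}$, write
$$z(t,y,\xi)=\big(t,\ y,\ \sqrt{1-t^2-\|y\|^2}\,\xi\big)\in S^{d-1}.$$
Let $U$ be a Haar orthogonal matrix, and let $\|\cdot\|_U$ denote the $L^2$ norm over $U$. For measurable $h:S^{d-1}\to[-1,1]$, define the random variable
$$\bar h(t,y)=\mathbb E_\xi\,h(Uz(t,y,\xi)),$$
where $\xi$ is uniform.

**Lemma 4.6.** *Let $b\in S^{m-1}$ and $y\perp b$, with $\|y\|\le\sigma$. There is a polynomial $F(t,s)$, with coefficients in $L^2(U)$, such that for $|t|\le\rho$ and $|s|\le\sigma$,*
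$$\|F(t,s)\|_U\le2\quad(t,s\text{ complex}),\qquad\|\bar h(t,y+sb)-F(t,s)\|_U\le Ce^{-cd}\quad(t,s\text{ real}).$$
*The constants depend only on $\rho$.*

*Proof.* Expand $h=\sum_jh_j$ in spherical harmonics. The numbers $a_j=\mathbb Eh_j^2$, taken under the uniform probability measure, sum to at most one. Let $P_j$ be the Gegenbauer polynomial for $S^{d-1}$ with $P_j(1)=1$. We use two standard identities [4]:
$$\mathbb E_U[h_j(Uz)h_l(Uz')]=\mathbf 1_{j=l}\,a_jP_j(\langle z,z'\rangle),\qquad P_j(x)=\mathbb E\big(x+\sqrt{x^2-1}\,W\big)^j.$$
Here $W$ is one coordinate of a uniform point on $S^{d-2}$.

The second identity gives $|P_j|\le1$ on $[-1,1]$ and $|P_j|\le6^j$ on $[-3,3]$. Splitting at $|W|=1/2$ also gives
$$|P_j(x)|\le(1-\sigma^2/2)^{j/2}+2e^{-(d-1)/8}\qquad(|x|\le1-\sigma^2). \tag{5}$$

Take $K=\lfloor k\sigma^4/(8\log6)\rfloor$ and set
$$F(t,s)=\sum_{j\le K}\mathbb E_\xi\,h_j(Uz(t,y+sb,\xi)).$$
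This is a polynomial, because odd powers of the square root average to zero.

Put $v=1-t^2-s^2-\|y\|^2$, define $v'$ likewise from $(t',s')$, and let $Z=\langle\xi,\xi'\rangle$ for independent uniform $\xi,\xi'$. For real arguments,
$$\mathbb E_U[F(t,s)F(t',s')]=\sum_{j\le K}a_j\,\mathbb E P_j\big(tt'+ss'+\|y\|^2+\sqrt{vv'}\,Z\big).$$
Both sides are polynomials, since $Z$ is symmetric. We may therefore substitute complex $t,s$, with $t'=\bar t$ and $s'=\bar s$. This yields
$$\|F(t,s)\|_U^2=\sum_{j\le K}a_j\,\mathbb EP_j(X),\qquad X=|t|^2+|s|^2+\|y\|^2+|v|Z.$$

The first three terms of $X$ sum to at most $1-2\sigma^2$, and $|v|\le2$. So $|X|\le3$ always, and $|X|\le1-\sigma^2$ unless $|Z|>\sigma^2/2$. The exception has probability at most $2e^{-k\sigma^4/8}$. Thus
$$\|F(t,s)\|_U^2\le1+6^K\cdot2e^{-k\sigma^4/8}\le3.$$

For real $t,s$, we have $|X|\le1$, and the squared norm of the remainder is $\sum_{j>K}a_j\mathbb EP_j(X)$. By (5) and the same tail bound, this is at most $Ce^{-cd}$. ∎

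**Proposition 4.7 (Lower bound).** *Let $f$ be admissible and $0<\theta<1$. There are constants $c,C$ with the following property. If $\alpha\le c$, $\sqrt\alpha\le\delta\le1$, $1\le A\le A_\theta(\delta)$, and $d\ge C\log(A/\alpha)$, then*
$$n_f(d,c\alpha,\varepsilon)\ge c\,B(\delta,A)/\varepsilon^2.$$

*Proof.* Put $\tau=\sqrt\theta$ and $\rho=(1+\tau)/2$, and define $\sigma$ as above.

**The first coordinate.** Take $\nu$ from Lemma 2.2, and let $\nu_\tau$ be its image under $t\mapsto\tau t$. Since $g(0)\ne0$, the function $\psi(t)=tg(\tau t)$ takes both signs on $[-\tau,\tau]$. Fix one point of each sign.

For a sufficiently small constant $p_0>0$, we can add masses at these two points to $p_0|\nu_\tau|$ and obtain a probability measure $\Lambda$ with $\int\psi\,d\Lambda=0$. Let $q=p_0\,d\nu_\tau/d\Lambda$. Then $|q|\le1$, and
$$\int g(\tau t)q(t)\,d\Lambda=p_0\delta,\qquad\Big|\int t^jq(t)\,d\Lambda\Big|\le\tau^j\frac\delta A. \tag{6}$$

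**Two families.** Put $s=\sigma\alpha/\delta$. For a hidden direction $b\in S^{m-1}$, we use one of two laws for $Y\in\mathbb R^m$.

- **(I)** Take $m=\lfloor\min\{d/2,\delta^2/\alpha^2\}\rfloor$, and let $Y$ be uniform on the sphere of radius $s\sqrt m$.
- **(II)** Take $m=\lfloor d/2\rfloor$, and let $Y$ be uniform on $\{\pm sb\}$.

In both cases $\|Y\|\le\sigma$. The variable $S=\langle b,Y\rangle$ is symmetric given $Y-Sb$, with $\mathbb ES^2=s^2$ and $s/2\le\mathbb E|S|\le s$.

Draw $T\sim\Lambda$, $Y$, and $\xi$ independently, and reweight their joint law by $1+q(T)\operatorname{sign}S$. Let $\mathcal D_b$ be the resulting law of $z(T,Y,\xi)$. The reweighting preserves the law of $T$ and the value of $\mathbb ES^2$.

Define a reference law $\mathcal D_0$ by omitting the reweighting and, in family (II), also setting $Y=0$. In either family, $\mathcal D_0$ does not depend on $b$.

**A good model reveals $b$.** Identify $b$ with $(0,b,0)\in\mathbb R^d$, and let $w_0=\tau e_1$. Under $\mathcal D_b$, the choice of $\Lambda$, symmetry, and (6) give
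$$\nabla L(w_0)=ab,\qquad a=p_0\delta\,\mathbb E|S|\ge p_0\sigma\alpha/2.$$
Let $\lambda=\min\{\sqrt{1-\tau^2},\,p_0/(2\beta\sigma)\}$. The point $w_0-\lambda b$ lies in $\mathbb B$. Since $s^2\le\sigma^2\alpha$,
$$L(w_0-\lambda b)-L(w_0)\le-a\lambda+\tfrac12\beta\lambda^2s^2\le-a\lambda/2.$$
On the other hand, convexity gives $L(w)-L(w_0)\ge a\langle b,w\rangle$. So every $w\in\mathbb B$ with excess risk at most $p_0\sigma\lambda\alpha/8$ satisfies
$$\langle b,w\rangle\le-\lambda/4. \tag{7}$$

**A message reveals little.** We claim that, for every $b$ and every $h$ bounded by one,
$$
\Big\|\int h(Uz)\,d(\mathcal D_b-\mathcal D_0)(z)\Big\|_U\le C\Delta,\qquad
\Delta=\begin{cases}\alpha/A&\text{in (I)},\\ \alpha/A+\alpha^2/\delta^2&\text{in (II)}.\end{cases} \tag{8}
$$

Condition on $y=Y-Sb$ and $r=|S|$, and replace $\bar h$ by the polynomial $F$ of Lemma 4.6. The replacement costs $Ce^{-cd}\le C\alpha/A$. The reweighting then contributes
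$$\int O(t)q(t)\,d\Lambda,\qquad O(t)=\tfrac12\big(F(t,r)-F(t,-r)\big).$$
Schwarz's lemma in the second variable gives $\|O(t)\|_U\le2r/\sigma$ for complex $|t|\le\rho$. By Cauchy's estimate, the $j$th coefficient of $O$ has norm at most $(2r/\sigma)\rho^{-j}$. Using (6), the contribution is at most
$$\frac{2r}\sigma\cdot\frac\delta A\sum_{j\ge0}(\tau/\rho)^j\le C\,\frac{r\delta}A.$$
Averaging over $y$ and $r$ bounds it by $C\alpha/A$. This proves (8) for family (I).

Family (II) has the additional term
$$\int\Big(\tfrac12F(t,s)+\tfrac12F(t,-s)-F(t,0)\Big)\,d\Lambda.$$
Its integrand has a double zero at $s=0$, so Schwarz's lemma bounds its norm by $4s^2/\sigma^2=4\alpha^2/\delta^2$. This proves (8).

**Counting information.** Draw $U$ and $b$ independently and uniformly. Run a protocol with $n$ users on samples $Uz$, where $z\sim\mathcal D_b$. Compare this with the same experiment for $z\sim\mathcal D_0$.

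Given the public randomness, each user's private map is fixed and independent of $U$. This is where noninteractivity is used. By Lemma 2.5 and (8), the KL divergence between the two joint laws of $U$, $b$, the public randomness, and the messages is at most $Cn\varepsilon^2\Delta^2$.

Consider the event $\langle b,U^T\hat w\rangle\le-\lambda/4$. If the protocol reaches excess risk $c\alpha$, then (7) gives this event probability at least $2/3$ in the first experiment. In the second, $b$ is independent of $U^T\hat w$, so the event has probability at most $e^{-m\lambda^2/32}$. Data processing gives
$$Cn\varepsilon^2\Delta^2\ge m\lambda^2/48-\log2.$$
Our assumptions make $m$ larger than any required constant. Hence $n\ge cm/(\varepsilon\Delta)^2$.

The two families therefore give, respectively,
$$n\ge\frac{c}{\alpha^2\varepsilon^2}\min\Big\{dA^2,\frac{\delta^2A^2}{\alpha^2}\Big\},\qquad n\ge\frac{c}{\alpha^2\varepsilon^2}\min\Big\{dA^2,\frac{d\delta^4}{\alpha^2}\Big\}. \tag{9}$$
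The sum of these two minima lies between $\alpha^2B(\delta,A)$ and $2\alpha^2B(\delta,A)$, which completes the proof. ∎

We can now combine the three steps.

*Proof of Theorem 4.2.* Define $M_\kappa(d,\alpha)=\max_{\sqrt\alpha\le\delta\le1}B(\delta,\delta^{2-\kappa})$. We first check that $M_\kappa$ and $N_\kappa$ agree up to constant factors, by maximizing the two minima in (9) with $A=\delta^{2-\kappa}$.

The second minimum is largest at $\delta=\alpha^{1/\kappa}$, where it equals $d\alpha^{-2+4/\kappa}$.

If $d\le1/\alpha$, the first minimum is largest at $\delta=\sqrt\alpha$. There it equals $d\alpha^{2-\kappa}$, which dominates the second.

If $d>1/\alpha$, the first minimum is piecewise monomial in $\delta$. Its candidate maximizers are $\sqrt\alpha$, $\alpha\sqrt d$, and $1$, with respective values
$$\alpha^{1-\kappa},\qquad d(\alpha^2d)^{2-\kappa},\qquad\min\{d,\alpha^{-2}\}.$$
The last value is at most $d$, and so is the middle one when $\alpha\sqrt d>1$. Such values are dominated by $d\alpha^{-2+4/\kappa}$. Dividing by $\alpha^2$ gives $N_\kappa$ in both ranges of $d$.

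Next, (1) shows that $M_\kappa$ is stable, uniformly in $d$. Changing $\kappa$ by $\eta'$ changes it by a factor of at most $\alpha^{-\eta'}$. Multiplying $\alpha$ by $\lambda\ge1$ changes it by a factor of at most $\lambda^C$.

For the upper bound, choose $\omega<\omega_f$ sufficiently close to $\omega_f$. Apply Proposition 4.5 at accuracy parameter $\alpha/(C\log^2(1/\alpha))$, with the polynomials of Lemma 4.3(1). These have logarithmic degree and depend only on $f$ and the accuracy, so they can be fixed in advance.

For the lower bound with $\omega_f<1$, choose $\omega>\omega_f$ sufficiently close to $\omega_f$. By Lemma 4.3(3), Proposition 4.7 applies at accuracy parameter $C\alpha$, with $A=\max\{1,c\delta^{1-1/\omega}\}$. Its dimension requirement holds because $\log(A/\alpha)=O(\log(1/\alpha))$. Maximize over $\delta$. If $\omega_f=1$, use $A=1$ and $\theta=1/2$.

In both directions, the stability of $M_\kappa$ absorbs all discrepancies into $\alpha^{\pm\eta}$. ∎

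Theorem 1.1 follows by inserting the aperture of the logistic loss. The normalization by $2/R$ changes $\alpha$ only by a constant factor.

**Remark.** The theorem concerns worst-case distributions and outputs inside the prescribed ball. Its constants depend on $\beta/\mu$, which is exponential in $R$ for the logistic loss. It describes high accuracy at fixed $R$.

### 4.4. Losses that are not analytic

The aperture is an obstruction for every admissible loss.

**Theorem 4.8.** *Let $f$ be admissible and $\kappa<1+1/\omega_f$, where $1/0=\infty$. There are a constant $C$ and a sequence $\alpha\to0$ along which*
$$n_f(d,\alpha,\varepsilon)\ge d\,\alpha^{-\kappa}/\varepsilon^2\qquad\text{whenever }C\log(1/\alpha)\le d\le1/\alpha.$$
*In particular, if $f$ is not analytic at some point of $(-1,1)$, no noninteractive protocol uses $\operatorname{poly}(d,1/\alpha,1/\varepsilon)$ users.*

*Proof.* If $\omega_f<1$, choose $\omega\in(\omega_f,1)$ with $1+1/\omega>\kappa$. Take the sequence of $\delta$ from Lemma 4.3(2), and apply Proposition 4.7 with accuracy parameter $\delta^2$ and $A=\delta^{1-1/\omega}$. At $\alpha=c\delta^2$, the resulting bound is at least a constant times $d\alpha^{-1-1/\omega}/\varepsilon^2$. If $\omega_f=1$, use $A=1$. ∎

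### 4.5. Very low dimensions

The logarithmic dimension requirement in Theorem 4.2 has the right order.

**Theorem 4.9.** *Let $f$ be admissible and real analytic on $[-1,1]$. If $d=o(\log(1/\alpha))$, then $n_f(d,\alpha,\varepsilon)=\alpha^{-2+o(1)}/\varepsilon^2$.*

*Proof.* The polynomials of Lemma 4.3(1) have degree $K=O(\log(1/\alpha))$. The functions $z\mapsto p(\langle z,w\rangle)$ are bounded by $C$ on $\mathbb B$, and they lie in a space of dimension $r=\binom{K+d}{d}=\alpha^{-o(1)}$.

By Auerbach's lemma, this space has a basis whose elements and coordinate functionals all have norm one, with respect to the supremum norm. Expanding in that basis gives a factorization with squared norms at most $Cr$. The proof of Proposition 4.5 uses the polynomials only through their factorizations. It therefore applies with $A(\delta)=Cr$, which gives the upper bound.

For the lower bound, let $\mathcal D_\pm$ place mass $C\alpha$ at $\pm e_1$ and the remaining mass at zero. By convexity and $g(0)=-1$, no $w$ is $\alpha$-optimal for both when $C$ is large enough. A successful protocol thus distinguishes them, and Lemma 2.5 gives $n\varepsilon^2\alpha^2\ge c$. ∎

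## 5. Numerical values

The table evaluates the exponents of $1/\alpha$ in Theorem 4.2 for logistic regression. These are values of the formulas, not simulation results.

| $R$ | $\le\pi$ | $5$ | $2\pi$ | $10$ | $20$ |
|---|---|---|---|---|---|
| $\kappa$, for $\log(1/\alpha)\ll d\le1/\alpha$ | 2 | 2.40 | 2.69 | 3.58 | 6.04 |
| $4-4/\kappa$, for $d\ge\alpha^{-\kappa}$ | 2 | 2.33 | 2.52 | 2.88 | 3.34 |

The first exponent grows like $1+R/4$. The second stays below four. In very high dimensions, the server can use the covariance reports to locate the few directions in which an accurate approximation matters.

## Conclusion

We asked how many users locally private logistic regression needs when each speaks only once. Theorems 4.2 and 4.9 give the answer up to a factor $\alpha^{o(1)}$, outside the transition window $d=\Theta(\log(1/\alpha))$. The number is polynomial for every fixed $R$. Above that window, its exponent exceeds that of interactive gradient descent exactly when $R>\pi$. Expanding the derivative of the loss into bounded factors, and then projecting those factors at random, attains the optimal exponent.
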